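\documentclass[letterpaper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mydef}[1]{\textbf{#1}}

\title{The Price of Finite Divisibility in Auctions\\ with Convex Perceived Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Greenwald, Oyakawa, and Syrgkanis studied revenue maximization when bidders perceive their payments through a convex function. Their optimal auctions split the good into arbitrary fractions, but the goods that motivate their model consist of $K$ indivisible units. We determine the worst-case cost of allocating such units deterministically to $n$ bidders with independent, finitely supported values.

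Suppose first that perceived payments are quadratic, and that there are $n\ge2$ bidders with at most $M\ge2$ types each. Among deterministic $K$-unit auctions, the worst-case ratio of optimal Bayesian to optimal robust (dominant-strategy) revenue is $\Theta(\sqrt{1+(n+M)/K})$. For fixed $n$ and $K$, it is $(1+o(1))\sqrt{M/K}$ as $M$ grows. This answers the finitely divisible version of those authors' open question.

Next, let values lie in $[0,1]$ and let $K\ge n$. The known bound on the revenue lost to discretization is $O(n/\sqrt K)$. We show that the worst-case loss is $\Theta(n^{3/2}\log(2K/n)/K)$ in the robust problem, and $\Theta(\sqrt n\,(n+\log K)/K)$ in the Bayesian problem. Thus no $O(1/K)$ bound holds uniformly over distributions, even for one bidder. All these results extend to every power $p^d$ with $d>1$.

Finally, over all convex perceived payment functions, again with values in $[0,1]$ and $K\ge n$, the worst-case robust loss is a $\Theta(\sqrt{n/K})$ fraction of the largest possible revenue. So the square-root rate is tight for that class, although it is not tight for any fixed power.
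\end{abstract}

\tableofcontents

\section{Introduction}

Greenwald, Oyakawa, and Syrgkanis~\cite{GOS16} extend Myerson's optimal auction problem~\cite{Myerson} to utilities of the form $u_i=v_ix_i-c(p_i)$. Here $v_i$ is bidder $i$'s private value, $x_i$ is her share of a good, and $p_i$ is her payment. The convex function $c$ turns that payment into a \emph{perceived} payment, and their running example is $c(p)=p^2$. They study a \emph{robust} problem, whose incentive and participation constraints hold at every profile of values, and a \emph{Bayesian} problem, whose constraints hold on average over the other bidders' values.

Their applications are a subsidy budget and a block of advertising time. Both are \emph{finitely divisible}: they consist of some number $K$ of cents or seconds. When $c$ is linear this is harmless, since Myerson's auction gives the whole good to one bidder. When $c$ is strictly convex, the seller wants to spread the good over many bidders, and to offer each of them many different quantities. Both aims use up units.

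Three passages in~\cite{GOS16} bear on this issue. Appendix~A bounds the revenue lost to discretization by $O(n/\sqrt K)$, for $n$ bidders and quadratic $c$. Remark~4.3 states the faster rate $O(1/K)$ for the gain from randomizing over units, which is the same quantity. Remark~4.2 computes a ratio of about $1.015$ between Bayesian and robust revenue with two types, and asks how large the ratio becomes with more types.

We find the worst-case discretization rate in both problems. For fixed $n$, it lies strictly between the two rates above, and its dependence on $n$ differs between the problems. We also answer the question about the number of types when the good is finitely divisible.

\paragraph{Summary of Results}
Values are independent and finitely supported throughout. Write $R$ and $B$ for the optimal robust and Bayesian revenues from a divisible good. Write $R_K$ and $B_K$ for the optima over deterministic auctions that allocate whole units. We state the first three results for $c(p)=p^2$, and prove them for every power $p^d$ with $d>1$.

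\begin{enumerate}
\item With $n\ge2$ bidders and at most $M\ge2$ types each, the worst-case values of $B_K/R_K$ and of $R/R_K$ are both
\[
\Theta\Big(\sqrt{1+(n+M)/K}\Big).
\]
When $M/(n+K)\to\infty$, both are $(1+o(1))\sqrt{M/K}$ (Corollary~\ref{cor:ratio}). The lower bounds use identically distributed bidders. So no number of units guarantees a deterministic robust auction a constant fraction of the optimum, even with two bidders.

\item For values in $[0,1]$ and $K\ge n$, the worst-case value of $R-R_K$ is
\[
\Theta\Big(\frac{\sqrt n}{K}\cdot n\log\frac{2K}{n}\Big)
\]
(Theorem~\ref{thm:robust}). The lower bound uses logarithmically many scales of low values, each of which deserves only a fraction of a unit.

\item For values in $[0,1]$ and $K\ge n$, the worst-case value of $B-B_K$ is
\[
\Theta\Big(\frac{\sqrt n}{K}\cdot(n+\log K)\Big)
\]
(Theorem~\ref{thm:bayes}). The logarithm is incurred once, rather than once per bidder, because one bidder's report can serve as a coin for all the others.

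\item For an arbitrary convex $c$ and values in $[0,1]$, the largest possible revenue is $S=n\,c^{-1}(1/n)$. For $K\ge n$, the worst-case value of $(R-R_K)/S$, over all $c$ and all distributions, lies between $\frac18\sqrt{n/K}$ and $2\sqrt{n/K}$ (Theorem~\ref{thm:convex}). For quadratic $c$, this upper bound recovers the rate of~\cite{GOS16}.
\end{enumerate}

These are worst-case statements with no regularity assumption, and the hard distributions depend on the parameters.

\paragraph{Related Work}
The closest work is~\cite{GOS16}, from which we take the model and the payment formulas. Its Example~5.1 already shows that splitting the good among $n$ bidders can gain a factor of $\sqrt n$. In a sequel~\cite{GOS17}, the same authors give constant-factor auctions for monotone hazard rate distributions. They also show that serving only the highest bidders can lose a polynomial factor, and that one price earns half of the optimum from a single regular bidder. Our first result depends on dropping such assumptions.

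Maskin and Riley~\cite{MR} study optimal auctions for risk-averse bidders, and Chawla \emph{et al.}~\cite{CGMP} show that lotteries help against an uncertainty-averse buyer. Feng, Hartline, and Li~\cite{FHL} approximate optimal revenue for non-linear agents by per-unit pricing, in which an agent may buy any fraction of the good. For several goods and linear payments, Briest \emph{et al.}~\cite{BCKW} and Hart and Nisan~\cite{HN} prove unbounded gaps between randomized and deterministic revenue. Example~\ref{ex:types} borrows their device of widely separated scales that contribute equal revenue. The matching upper bound uses the standard passage from an ex-ante solution to a sequential auction~\cite{CHMS,Alaei}.

Using other bidders' reports in place of coins is a known idea~\cite{AFGHIS,Walsh}. Chen \emph{et al.}~\cite{CHLS} prove that deterministic and stochastic Bayesian mechanisms are equivalent when there are several agents with atomless types. Theorem~\ref{thm:bayes} is a quantitative counterpart in our model, where the reports may contain very little randomness.

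The cost of coarse menus has been studied at least since Wilson~\cite{Wilson}. Recently, Jin and Li~\cite{JL} obtained a worst-case loss of order $1/L$ from offering only $L$ prices to buyers with budgets. Those papers limit the number of options, whereas our options must lie on a fixed grid. Francetich and Schipper~\cite{FS} study screening with discrete types and discrete contracts.

\section{Our Model}

There are $n$ bidders. Bidder $i$'s value $v_i$ is drawn independently from a finite set $T_i\subset[0,\infty)$ of \mydef{types}, each of which has positive probability. An auction maps a profile $\vv$ of reports to allocations $x_i(\vv)\ge0$ and payments $p_i(\vv)\ge0$. Bidder $i$'s utility is $v_ix_i-c(p_i)$, where $c:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $c(0)=0$.

The inverse $\varphi=c^{-1}$ is concave. Hence it is subadditive, and $\varphi(\theta w)\ge\theta\varphi(w)$ for $\theta\in[0,1]$. By \mydef{power payments} we mean
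\[
c(p)=p^d,\qquad \varphi(w)=w^\gamma,\qquad d>1,\quad \gamma=1/d .
\]
A subscript $d$ in asymptotic notation means that the constants depend only on $d$. Logarithms are to base~$2$.

\subsection{Constraints}

Every auction must be \mydef{feasible}: $\sum_i x_i(\vv)\le1$ for all $\vv$. It is \mydef{robust} if, for every $i$, $v_i$, and $\vv_{-i}$, reporting $v_i$ maximizes bidder $i$'s utility and makes it non-negative. It is \mydef{Bayesian} if the same holds, for every $i$ and $v_i$, of her expected utility over $\vv_{-i}$. Her \mydef{interim allocation} is $\hat x_i(v_i)=\E_{\vv_{-i}}[x_i(\vv)]$.

For a positive integer $K$, put
\[
\Delta=1/K,\qquad \eps=n/K .
\]
A \mydef{$K$-unit auction} is a deterministic auction in which every $x_i(\vv)$ is a multiple of $\Delta$. Payments are not discretized.

\subsection{Revenue Maximization}

The revenue of an auction is $\E[\sum_i p_i(\vv)]$. We write $R$ and $B$ for its maximum over robust and Bayesian auctions, and $R_K$ and $B_K$ for the corresponding maxima over $K$-unit auctions. Then
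\[
R_K\le R\le B\qquad\text{and}\qquad R_K\le B_K\le B .
\]
When taking ratios, we assume that some type is positive, so that $R_K>0$.

\begin{remark}
Every fractional allocation is the mean of a lottery over whole units, and random payments do not help, by Jensen's inequality. So $R$ and $B$ are also the optimal revenues from $K$ units when lotteries are allowed and utilities are evaluated before the lottery is drawn. In this sense, $R-R_K$ and $B-B_K$ are the gains from randomization.
\end{remark}

\section{Myerson's Payment Formula and Rounding}

Fix a bidder with types $z_1<z_2<\cdots$. A \mydef{schedule} is a non-negative, non-decreasing function $a$ on these types. Its \mydef{increments} are $y_1=a(z_1)$ and $y_k=a(z_k)-a(z_{k-1})$. Define
\begin{equation}\label{eq:Q}
Q[a](z_k)=\sum_{j\le k}z_jy_j=z_ka(z_k)-\sum_{j<k}(z_{j+1}-z_j)\,a(z_j).
\end{equation}
This formula defines a linear operator $Q$ on all functions of the type. The following lemma is from~\cite[Sections 3 and 6]{GOS16}, which adapts~\cite{Myerson}.

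\begin{lemma}\label{lem:pay}
A feasible allocation rule $\xx$ belongs to a robust auction if and only if every $x_i(\cdot,\vv_{-i})$ is a schedule. The revenue-maximizing payments are then $\varphi(Q[x_i(\cdot,\vv_{-i})](v_i))$. It belongs to a Bayesian auction if and only if every $\hat x_i$ is a schedule. Revenue is then maximized by the payments $\varphi(Q[\hat x_i](v_i))$.
\end{lemma}

\begin{proof}
Let $a$ and $q$ be a bidder's allocation and perceived payment, either at a fixed $\vv_{-i}$ or in expectation. Adding the incentive constraints between two types shows that $a$ is monotone. Participation of $z_1$ and the constraints $q(z_k)-q(z_{k-1})\le z_ky_k$ give $q\le Q[a]$. Conversely, under $q=Q[a]$ the increment $y_j$ costs $z_j$ per unit, so it is optimal for type $z_k$ to buy exactly the first $k$ increments. In the Bayesian case, Jensen's inequality bounds a type's expected payment by $\varphi(q)$, and a payment that depends only on her own report attains this bound.
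\end{proof}

From now on we describe only allocation rules, and use these payments. Lemma~\ref{lem:pay} shows that a bidder pays at most $\varphi(v_ix_i)$, or $\varphi(v_i\hat x_i)$ in the Bayesian case. So if values lie in $[0,1]$, concavity gives
\begin{equation}\label{eq:S}
B\le S:=n\varphi(1/n),
\end{equation}
and a robust auction collects at most $S$ at every profile. Revenue $S$ is attained when all values equal $1$. For power payments, $S=n^{1-\gamma}$.

Our lower bounds for power payments use indivisibility only through the inequality
\begin{equation}\label{eq:grid}
y^\gamma\le K^{1-\gamma}y\qquad\text{for } y\in\{0,\Delta,2\Delta,\dots\}.
\end{equation}

For the upper bounds, we round allocations down, and restore the lost payments by selling a few extra units at selected types, called \mydef{markers}. A marker $t$ \mydef{covers} the type $v$ if $t\le v\le2t$.

\begin{lemma}\label{lem:pad}
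Let $a$ be a schedule, let $P$ be a set of markers, and let $\eta>0$. Then
\[
a^+(v)=\eta\lfloor a(v)/\eta\rfloor+4\eta\,|\{t\in P:t\le v\}|
\]
is a schedule with values in $\eta\Z$. Every function $b$ with $a^+-\eta\le b\le a^+$ satisfies $Q[b](v)\ge Q[a](v)-2\eta v$ for all $v$, and $Q[b](v)\ge Q[a](v)$ for covered $v$.
\end{lemma}

\begin{proof}
The first claim is clear. Call the second term of $a^+$ the \mydef{padding}, and denote it by $s$. Then $b=a+s-e$ with $0\le e\le2\eta$. The last expression in~\eqref{eq:Q} gives $Q[e](v)\le2\eta v$. Moreover, $Q[s](v)=4\eta\sum_{t\in P,\,t\le v}t$. This is non-negative, and it is at least $2\eta v$ when $v$ is covered.
\end{proof}

\begin{lemma}\label{lem:cover}
Assume power payments, values in $[0,1]$, and $K\ge n$. Let
\[
L=\lceil d\log(2/\eps)\rceil .
\]
Any set of types of one bidder that lie in $(\eps^d,1]$ is covered by at most $L$ of its own members. In any robust or Bayesian auction, the types in $[0,\eps^d]$ contribute at most $\eps S$ to revenue.
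\end{lemma}

\begin{proof}
For each $j=1,\dots,L$, take the least member of the set in $(2^{-j},2^{-j+1}]$, if there is one. These suffice because $2^{-L}\le\eps^d$. A type $v_i\le\eps^d$ pays at most $\eps\,\hat x_i(v_i)^\gamma$ in expectation, and $\sum_i\E[\hat x_i^\gamma]\le S$ by concavity.
\end{proof}

\section{Robust vs.\ Bayesian Auctions for $K$ Units}\label{sec:ratio}

This section assumes power payments. Scaling all values by a common factor does not change ratios of revenues, so we allow values above $1$. We begin with two examples, and then show that together they give the worst case up to a constant factor.

\subsection{Many Types or Many Bidders}

\begin{example}[Many types]\label{ex:types}
Let $n,M\ge2$, and put $\ell=M-\lceil\log M\rceil$, so that $\ell\ge M/3$. Let $s=\lceil\log(\ell+1)\rceil\le\lceil\log M\rceil$. The $s$ positive weights
\[
1,\ 2,\ \dots,\ 2^{s-2},\ \ \ell-2^{s-1}+1
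\]
sum to $\ell$, and every integer from $0$ to $\ell$ is the sum of some of them. (If $s=1$, only the last weight is present.)

The bidders are identically distributed, with a parameter $\zeta$ that tends to $0$. There are $\ell$ \emph{large} types $z_k=\zeta^{-dk}$, for $k=1,\dots,\ell$, and $z_k$ has probability $\zeta^k$. Let $\sigma=\sum_k\zeta^k$. The remaining probability is divided among $s$ distinct \emph{small} types in $[0,\zeta]$, in proportion to the weights. For each $k$, fix a set $A_k$ of small types with probability $(1-\sigma)k/\ell$.

\emph{Robust revenue from $K$ units.} Fix $i$ and $\vv_{-i}$, and let $y_k$ be the increment of bidder $i$'s schedule at $z_k$. By subadditivity and~\eqref{eq:grid}, her expected payment is at most
\[
\zeta^\gamma+\sum_k\Pr[v_i\ge z_k]\,z_k^\gamma y_k^\gamma
\le\zeta^\gamma+\frac1{1-\zeta}\sum_ky_k^\gamma
\le\zeta^\gamma+\frac{K^{1-\gamma}}{1-\zeta}.
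\]
Hence $R_K\le(1+o(1))\,nK^{1-\gamma}$.

\emph{Bayesian revenue from $K$ units.} Allocate only when exactly one bidder $i$ has a large type, say $z_k$. Give her the whole good if bidder $i+1$ (modulo $n$) reports a type in $A_k$, and nothing otherwise. The interim allocation is $0$ at small types and $(1-\sigma)^{n-1}k/\ell$ at $z_k$, so it is a schedule. Type $z_k$ pays at least $(z_k(1-\sigma)^{n-1}/\ell)^\gamma$. Hence $B_K\ge(1-o(1))\,n\ell^{1-\gamma}$.

\emph{Robust revenue from a divisible good.} Give the share $k/\ell$ to a bidder of type $z_k$ whenever all other types are small. The same calculation gives $R\ge(1-o(1))\,n\ell^{1-\gamma}$.

Therefore, both $B_K/R_K$ and $R/R_K$ are at least $(1-o(1))(\ell/K)^{1-\gamma}$ as $\zeta\to0$. \qed
\end{example}

\begin{example}[Many bidders]\label{ex:bidders}
Let $n\ge2$, and let each value be $1/2$ or $1$ with equal probability. By~\eqref{eq:grid}, $R_K\le K^{1-\gamma}$. Dividing the good equally gives $R\ge n^{1-\gamma}/2$.

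For the Bayesian problem, call $m=\lfloor n/2\rfloor$ of the bidders buyers. The others never win. Assign their $2^{n-m}\ge m$ equally likely report vectors to the buyers as evenly as possible, and give the whole good to the buyer selected in this way. Each buyer wins with probability at least $1/(2m)$, whatever she reports. Thus $B_K\ge m(4m)^{-\gamma}\ge n^{1-\gamma}/4$.

Therefore, both $B_K/R_K$ and $R/R_K$ are at least $\frac14(n/K)^{1-\gamma}$. \qed
\end{example}

\subsection{A Matching Upper Bound}

When a schedule has more increments than there are units, we keep a random sample of them. The right sampling probability is proportional to $y_k^\gamma$.

\begin{lemma}\label{lem:sample}
Let $a$ be a schedule with increments $y_k$, and let $0<\theta\le1$. There is a random schedule $a'$ whose increments are $\Delta U_k$, for non-negative integers $U_k$, such that:
\begin{enumerate}
\item $\E[Q[a'](v)^\gamma]\ge\theta\,Q[a](v)^\gamma$ for every type $v$;
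\item $\E[U_k]\le\theta\big((Ky_k)^\gamma+Ky_k\big)$ for every $k$;
\item $\sum_kU_k\le\lceil\sum_k\E[U_k]\rceil$ always.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_k=\theta(Ky_k)^\gamma$. If $u_k>1$, let $U_k=\lceil u_k^d\rceil$. For the other indices, place half-open intervals of lengths $u_k$ end to end on the line, and let $U_k$ indicate whether the $k$th interval meets a uniformly shifted copy of $\Z$. Claim~3 follows. In both cases,
\[
\E[U_k^\gamma]\ge u_k\qquad\text{and}\qquad\E[U_k]\le u_k+u_k^d .
\]
The second inequality gives claim~2, because $\theta^d\le\theta$.

Finally, $Q[a'](z_m)^\gamma$ is the $d$-norm of the vector $((z_k\Delta)^\gamma U_k^\gamma)_{k\le m}$. This norm is convex, and it is monotone on non-negative vectors. So its expectation is at least
\[
\Big(\sum_{k\le m}z_k\Delta u_k^d\Big)^\gamma=\theta\,Q[a](z_m)^\gamma. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ratio}
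Assume power payments, and suppose that each of the $n$ bidders has at most $M$ types. For every $K\ge1$,
\[
\frac{B}{R_K}\le\Big(\frac MK\Big)^{1-\gamma}+16\Big(\frac{2n+\log M}{K}\Big)^{1-\gamma}+19 .
\]
\end{theorem}

\begin{proof}
Let $\hat x_i$ be the interim schedules of an optimal Bayesian auction, and let $G_i(z)=\Pr[v_i\ge z]$. Call a type $z$ of bidder $i$ \emph{rare} if $G_i(z)\le1/(2nM)$, and \emph{common} otherwise. Her rare types lie above her common ones. Write $\hat x_i=a_i^{\rm r}+a_i^{\rm c}$, where the two schedules collect the increments at rare and at common types. By subadditivity,
\[
B\le B^{\rm r}+B^{\rm c},\qquad
B^{\rm r}=\sum_i\E\big[Q[a_i^{\rm r}](v_i)^\gamma\big],\qquad
B^{\rm c}=\sum_i\E\big[Q[a_i^{\rm c}](v_i)^\gamma\big].
\]
For each part we sample schedules, independently of one another and of the values. Every outcome of the sampling will define a robust $K$-unit auction, so the average revenue is at most $R_K$.

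\emph{Rare types.} Apply Lemma~\ref{lem:sample} to each $a_i^{\rm r}$ with $\theta=1/(1+(M/K)^{1-\gamma})$. There are at most $M$ increments, and they sum to at most $1$. So
\[
\sum_k\E[U_k]\le\theta\,(K^\gamma M^{1-\gamma}+K)=K,
\]
and the sampled schedule never exceeds $K$ units. It vanishes on common types. Offer it to bidder $i$ if no other bidder has a rare type, and otherwise give her nothing. This rule is feasible and monotone. The offer is made with probability at least $1-1/(2M)$, so $R_K\ge(1-1/(2M))\,\theta B^{\rm r}$. Therefore,
\begin{equation}\label{eq:rare}
B^{\rm r}\le(1+1/M)\big(1+(M/K)^{1-\gamma}\big)R_K\le\big((M/K)^{1-\gamma}+3\big)R_K .
\end{equation}

\emph{Common types.} Divide each bidder's common types into bands according to the integer $t\ge0$ for which $2^{-t-1}<G_i(z)\le2^{-t}$. The number of bands is at most
\[
\lceil\log(2nM)\rceil\le D:=2n+\log M .
\]
Obtain $\tilde a_i\le a_i^{\rm c}$ by moving each increment of $a_i^{\rm c}$ to the highest type in its band.

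This retains half of the revenue. To see why, let $p=Q[a_i^{\rm c}]^\gamma$, and obtain $\bar p$ by moving the increments of $p$ in the same way. The expectation of a schedule is the sum of its increments weighted by $G_i$, so $\E[\bar p]\ge\E[p]/2$. Also $Q[\tilde a_i]^\gamma\ge\bar p$, because both sides change only at tops of bands, and there $Q[\tilde a_i]\ge Q[a_i^{\rm c}]$ by~\eqref{eq:Q}.

Let $y_{it}$ be the increment of $\tilde a_i$ in band $t$, and let $G_{it}\le2^{-t}$ be the value of $G_i$ at the top of that band. Then
\[
\sum_ty_{it}\le1,\qquad \sum_{i,t}G_{it}y_{it}\le\sum_i\E[\hat x_i]\le1,\qquad \sum_{i,t}G_{it}\le2n\le D .
\]
By H\"older's inequality, both $\sum_ty_{it}^\gamma$ and $\sum_{i,t}G_{it}y_{it}^\gamma$ are at most $D^{1-\gamma}$.

Apply Lemma~\ref{lem:sample} to each $\tilde a_i$ with $\theta=1/(4+4(D/K)^{1-\gamma})$, so that $\theta(K^\gamma D^{1-\gamma}+K)=K/4$. Call the sampled schedule, evaluated at $v_i$, bidder $i$'s demand. No demand exceeds $\lceil K/4\rceil$ units, and the expected total demand is at most $K/4$ units.

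Give bidder $i$ her demand if the demands of bidders $1,\dots,i-1$ total at most $\lfloor K/2\rfloor$ units, and otherwise give her nothing. This rule is monotone, and it is feasible because $\lfloor K/2\rfloor+\lceil K/4\rceil\le K$. By Markov's inequality, she is served with probability at least $1/2$, independently of her own value and schedule. Thus $R_K\ge\theta B^{\rm c}/4$; that is,
\[
B^{\rm c}\le16\big(1+(D/K)^{1-\gamma}\big)R_K .
\]
Adding~\eqref{eq:rare} completes the proof.
\end{proof}

\begin{corollary}\label{cor:ratio}
Assume power payments, and let $n,M\ge2$ and $K\ge1$. Over instances with $n$ bidders and at most $M$ types each, the suprema of $B_K/R_K$ and of $R/R_K$ are both
\[
\Theta\Big(\Big(1+\frac{n+M}{K}\Big)^{1-\gamma}\Big),
\]
with absolute constants. If $d$ is fixed and $M/(n+K)\to\infty$, both are $(1+o(1))(M/K)^{1-\gamma}$. The same holds for identically distributed bidders.
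\end{corollary}

\begin{proof}
Both ratios lie between $1$ and $B/R_K$. Combine Examples~\ref{ex:types} and~\ref{ex:bidders} with Theorem~\ref{thm:ratio}. In the stated limit, $\ell/M\to1$ in Example~\ref{ex:types}, and the last two terms in Theorem~\ref{thm:ratio} are negligible beside the first.
\end{proof}

\begin{remark}
The question in~\cite[Remark 4.2]{GOS16} is posed with fractional allocations allowed. In that case, letting $K\to\infty$ in Theorem~\ref{thm:ratio} shows that $B/R$ is bounded by an absolute constant, which we have not tried to optimize. The unbounded growth in Corollary~\ref{cor:ratio} is therefore an effect of finite divisibility.
\end{remark}

\section{Robust Revenue Maximization}\label{sec:robust}

When Example~\ref{ex:types} is scaled into $[0,1]$, its revenue is tiny, so it says little about additive loss. We now determine that loss.

\begin{theorem}\label{thm:robust}
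Assume power payments, and let $K\ge n\ge1$. Over instances with $n$ bidders and values in $[0,1]$,
\[
\sup\,(R-R_K)=\Theta_d\Big(n^{1-\gamma}\cdot\frac nK\log\frac{2K}{n}\Big).
\]
The lower bound holds for identically distributed bidders.
\end{theorem}

\subsection{Upper Bound}

Let $L$ be as in Lemma~\ref{lem:cover}. We show that $R-R_K\le(4L+1)\eps S$. By~\eqref{eq:S}, we may assume that $\theta=1-4L\eps$ is positive.

Let $\xx$ be an optimal robust rule. For each bidder, choose at most $L$ markers that cover her types above $\eps^d$. Replace each schedule $a=\theta x_i(\cdot,\vv_{-i})$ by the schedule $a^+$ of Lemma~\ref{lem:pad}, with $\eta=\Delta$. The total allocation is at most $\theta+4nL\Delta=1$, so the result is a robust $K$-unit auction. Covered types pay at least $\theta$ times their original payments, and the other types originally contributed at most $\eps S$. Hence
\[
R-R_K\le(1-\theta)S+\eps S=(4L+1)\eps S .
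\]

\begin{remark}
If each bidder has at most $M$ types, making every type a marker gives $R-R_K\le4M\eps R$. So the $O(1/K)$ rate in~\cite[Remark 4.3]{GOS16} is correct for each fixed instance. The lower bound below shows that its constant cannot be chosen uniformly over distributions on $[0,1]$, even when $n=1$.
\end{remark}

\subsection{Lower Bound}

In our example, a bidder usually has value $1$, and occasionally has one of $\ell$ low values. Any amount sold to a low type is also available cheaply to type $1$, so it has a cost that is linear in the amount. Its benefit is proportional to the amount raised to the power $\gamma$. We tune the probabilities so that, at each low type, a small fraction of a unit is profitable and a whole unit is not.

\begin{example}\label{ex:ladder}
Define the constants
\[
C=(2^{d+2}d)^{1/(d-1)},\qquad \delta=\min\big\{\gamma/4,\ (4C)^{-1/(1-\gamma)}\big\},
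\]
and let $\ell=1+\lfloor(1-\gamma)\log(1/\eps)\rfloor=\Theta_d(\log(2/\eps))$. For $k=1,\dots,\ell$, the type
\[
z_k=\big(2^{k-2}\eps^{1-\gamma}\big)^d\qquad\text{has probability}\qquad f_k=\delta\,2^{-k}.
\]
These types are at most $1/2$. The remaining probability $\pi\ge1-\delta\ge1/2$ is on type $1$. For every $k$,
\[
f_kz_k^\gamma=r:=\tfrac\delta4\,S\Delta^{1-\gamma}.
\]
The function $ry^\gamma-Sy$ is maximized over $y\ge0$ at $y^*=(\gamma\delta/4)^{1/(1-\gamma)}\Delta$, with value
\begin{equation}\label{eq:g}
g:=r(y^*)^\gamma-Sy^*=(d-1)Sy^*=\Theta_d(S\Delta).
\end{equation}
Since $\eps\ell\le2$ and $y^*\le\Delta/16$, we have $n\ell y^*\le1$. \qed
\end{example}

To bound $K$-unit revenue, we put a price on the good. For real $m\ge0$, let $\lambda_m=\gamma m^{1-\gamma}$. This is the marginal revenue from supply when $m$ bidders of value $1$ share the good. The tangent to $w^\gamma$ at $w=1/m$ gives
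\begin{equation}\label{eq:tangent}
w^\gamma-\lambda_mw\le(1-\gamma)\,m^{-\gamma}\qquad(w\ge0,\ m>0).
\end{equation}

\begin{lemma}\label{lem:price}
Let $v$ be distributed as in Example~\ref{ex:ladder}, let $a$ be a schedule with values in $\Delta\Z$, and let $m>0$. Then
\[
\E\big[Q[a](v)^\gamma-\lambda_m\,a(v)\one\{v=1\}\big]\le\pi(1-\gamma)m^{-\gamma}+\ell\,h(m),
\]
where $h(m)=0$ for $m\ge n/2$, and $h(m)=C(n/m)^\gamma g$ otherwise.
\end{lemma}

\begin{proof}
Let $y_k$ be the increment at $z_k$, and let $w=Q[a](1)$. Then
\[
a(1)=w+\sum_k(1-z_k)y_k\ge w+\tfrac12\sum_ky_k .
\]
By~\eqref{eq:tangent} and $\pi\ge1/2$, type $1$ contributes at most $\pi(1-\gamma)m^{-\gamma}-\frac14\lambda_m\sum_ky_k$. By subadditivity, the low types contribute at most
\[
\sum_j\Big(\sum_{k\ge j}f_k\Big)z_j^\gamma y_j^\gamma\le2r\sum_jy_j^\gamma .
\]
It remains to show that $2ry^\gamma-\lambda_my/4\le h(m)$ for each non-negative multiple $y$ of $\Delta$.

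If $m\ge n/2$, then $\lambda_m\ge\gamma S/2$, and~\eqref{eq:grid} gives
\begin{equation}\label{eq:unprofitable}
2ry^\gamma\le\tfrac\delta2\,Sy\le\tfrac\gamma8\,Sy\le\tfrac14\lambda_my .
\end{equation}
For smaller $m$, we maximize over all real $y\ge0$. The maximum of $\alpha y^\gamma-\lambda y$ is a constant, depending only on $d$, times $\alpha^{d/(d-1)}\lambda^{-1/(d-1)}$. Comparing with~\eqref{eq:g}, the maximum of $2ry^\gamma-\lambda_my/4$ is
\[
2^{d/(d-1)}(4S/\lambda_m)^{1/(d-1)}g=C(n/m)^\gamma g. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:robust}]
Give all $n$ bidders the distribution of Example~\ref{ex:ladder}. Let $N$ be the number of bidders of type $1$, and let $W=\E[N^{1-\gamma}]\le S$.

For $0<y\le1/(n\ell)$, the \mydef{staircase rule} with step $y$ gives $ky$ to each bidder of type $z_k$, and $\ell y+(1-n\ell y)/N$ to each bidder of type $1$. It is feasible and monotone. The perceived payments of these types are at least $z_ky$ and $(1-n\ell y)/N$, respectively. With step $y^*$, we obtain
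\begin{equation}\label{eq:Rlow}
R\ge(1-n\ell y^*)W+n\ell r(y^*)^\gamma\ge W+n\ell g .
\end{equation}

Now consider a robust $K$-unit auction. By feasibility, its revenue is at most
\[
\E[\lambda_N]+\sum_i\E\big[p_i-\lambda_N\,x_i\one\{v_i=1\}\big],
\]
and $\E[\lambda_N]=\gamma W$. Let $m_i$ be one plus the number of bidders other than $i$ who have type $1$. It depends only on $\vv_{-i}$, and it equals $N$ when $v_i=1$. In particular, $\sum_i\pi\,\E[m_i^{-\gamma}]=W$. Applying Lemma~\ref{lem:price} for each $i$ and $\vv_{-i}$ therefore yields
\begin{equation}\label{eq:RKup}
R_K\le W+n\ell\,\E[h(m_1)].
\end{equation}

The variable $m_1-1$ is binomial with parameters $n-1$ and $\pi$, so
\[
\E[n/m_1]=\frac{1-(1-\pi)^n}{\pi}\le2 .
\]
Markov's inequality, applied to $n-m_1$, gives $\Pr[m_1<n/2]\le2\delta$. By H\"older's inequality and the choice of $\delta$,
\[
\E[h(m_1)]\le Cg\,2^\gamma(2\delta)^{1-\gamma}\le g/2 .
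\]
Together with~\eqref{eq:Rlow} and~\eqref{eq:RKup}, this gives $R-R_K\ge n\ell g/2=\Omega_d(S\eps\log(2/\eps))$.
\end{proof}

\section{Bayesian Revenue Maximization}\label{sec:bayes}

Bayesian payments depend only on interim allocations. A unit awarded on an event of probability $\rho$ in the other bidders' reports therefore acts as a unit of size $\rho\Delta$. This lets all but one of the bidders escape the logarithmic loss.

\begin{theorem}\label{thm:bayes}
Assume power payments, and let $K\ge n\ge1$. Over instances with $n$ bidders and values in $[0,1]$,
\[
\sup\,(B-B_K)=\Theta_d\Big(n^{1-\gamma}\cdot\frac{n+\log K}{K}\Big).
\]
\end{theorem}

\subsection{Lower Bound}

When $n=1$ the two problems coincide, and Theorem~\ref{thm:robust} applies. For $n\ge2$ we use two instances, with the notation of Example~\ref{ex:ladder}.

\emph{One uncertain bidder.} Give bidder $1$ the distribution of Example~\ref{ex:ladder}, and let the others have value $1$ with certainty. Put $m=n-1+\pi$, so that $m\ge n/2\ge1$. In a $K$-unit auction, $\hat x_1$ takes values in $\Delta\Z$, and $\pi\hat x_1(1)+\sum_{i>1}\hat x_i(1)\le1$. Apply Lemma~\ref{lem:price} to bidder $1$ and~\eqref{eq:tangent} to the others. This gives
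\[
B_K\le\lambda_m+m(1-\gamma)m^{-\gamma}=m^{1-\gamma}.
\]

With a divisible good, first give bidder $1$ the share $1/m$ when $v_1=1$ and nothing otherwise, and split what remains equally among the others. Every bidder of type $1$ then has interim allocation $1/m$. Next, multiply all shares by $1-\ell y^*$, and add $ky^*$ to bidder $1$'s share at $z_k$ and $\ell y^*$ at type $1$. The result is feasible and monotone, so
\[
B\ge(1-\ell y^*)m^{1-\gamma}+\ell r(y^*)^\gamma\ge m^{1-\gamma}+\ell g .
\]

\emph{No uncertain bidder.} Let $m=\lceil n/2\rceil$ bidders have value $1$, and let the rest have value $r^d$, all with certainty. A bidder of the second kind pays $ry^\gamma$ for the share $y$. By~\eqref{eq:tangent} and~\eqref{eq:unprofitable}, we again have $B_K\le m^{1-\gamma}$. Giving $y^*$ to each bidder of the second kind, and splitting the rest equally among the others, shows that $B\ge m^{1-\gamma}+\lfloor n/2\rfloor g$.

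The worst-case loss is thus at least $g\max\{\ell,\lfloor n/2\rfloor\}$. Since $\log K\le\log(2K/n)+n$, this is $\Omega_d(S\Delta(n+\log K))$.

\subsection{Upper Bound}

There are three obstacles to using a report as a coin. A suitable event might not exist; the extra units must be available when it occurs; and the interim allocations must remain exactly monotone. We begin with two lemmas.

The \mydef{load} of a vector $\av$ of non-negative functions $a_i$ on $T_i$ is the least $s$ such that $\av$ is the interim rule of some $\xx\ge0$ with $\sum_ix_i(\vv)\le s$ at every profile. Load is homogeneous and subadditive. It is also monotone, since $x_i(\vv)$ can be scaled down by a factor that depends on $v_i$.

\begin{lemma}\label{lem:load}
If $0\le a_i\le\alpha$ for all $i$, where $\alpha>0$, and $\sum_i\E[a_i]\le\mu$, then $\av$ has load at most $\alpha+\mu$.
\end{lemma}

\begin{proof}
Let $x_i(\vv)=(\alpha+\mu)\,a_i(v_i)/(\alpha+\sum_{j\ne i}a_j(v_j))$. Each denominator is at least $\sum_ja_j(v_j)$, so the total is at most $\alpha+\mu$. By Jensen's inequality, $\hat x_i\ge a_i$.
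\end{proof}

The next lemma says that either there is a coin of small probability, or there are few types to worry about.

\begin{lemma}\label{lem:coin}
Let $L$ be a positive integer, and let $0<2\tau\le1/L$. For each bidder, designate an initial segment of her types as \mydef{low}. Suppose that some bidder is low with probability at least $\tau$. Then some bidder has a set $A$ of low types, consisting of at most $L$ runs of consecutive types, whose probability $\rho$ is at least $\tau$ and satisfies one of the following:
\begin{enumerate}
\item[(i)] $\rho\le1/L$;
\item[(ii)] for every bidder, the low types of probability less than $\rho$ have total probability less than $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a low type light if its probability is less than $\tau$, and heavy otherwise. If some heavy type has probability at most $1/L$, let $A$ consist of that type. Then (i) holds.

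Otherwise, each bidder has fewer than $L$ heavy types. Suppose that some bidder's light types have total probability at least $\tau$. Add them to $A$ in increasing order until the total reaches $\tau$. Then $\rho<2\tau$, so (i) holds, and her heavy types cut $A$ into at most $L$ runs.

In the remaining case, the hypothesis implies that a heavy type exists. Let $A$ consist of the least likely heavy type over all bidders. Every less likely low type is light, so (ii) holds.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bayes}]
Let $L$ be as in Lemma~\ref{lem:cover}. It suffices to bound the loss by $O_d((n+L)\Delta S)$. By~\eqref{eq:S}, we may assume that $(n+L)\Delta$ is below any chosen positive constant that depends only on $d$. Since $\eps L\to0$ as $\eps\to0$, we may therefore assume
\[
8\eps L\le1,\qquad \eps\le1/16,\qquad L\Delta\le1/64 .
\]
Let $\hat x_i$ be the interim schedules of an optimal Bayesian auction. Call a type low if $\hat x_i(v_i)\le1/4$, and high otherwise. By feasibility,
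\begin{equation}\label{eq:high}
\sum_i\Pr[v_i\text{ is high}]\le4 .
\end{equation}

\emph{Step 1: Choose the coin.} Apply Lemma~\ref{lem:coin} with $\tau=4\eps$, and number the bidders so that $A\subseteq T_1$. If no bidder is low with probability at least $\tau$, put $A=\emptyset$ and $\rho=1$ instead; statement (ii) then holds as well. Set $\eta_1=\Delta$, and $\eta_i=\rho\Delta$ for $i>1$.

\emph{Step 2: Choose interim targets.} For each bidder, choose at most $L$ high markers that cover her high types above $\eps^d$. Then add the following markers.
\begin{itemize}
\item For bidder $1$, add at most $L$ markers that cover her low types above $\eps^d$. Also add each type whose membership in $A$ differs from that of its predecessor. There are at most $2L$ of these.
\item For $i>1$, if (i) holds, add at most $L$ markers that cover her low types above $\eps^d$. Otherwise, add all her low types of probability at least $\rho$. In either case at most $1/\rho$ markers are added.
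\end{itemize}
For each bidder, the uncovered types above $\eps^d$ now have total probability less than $\tau$.

Let $\theta=1-32L\Delta-8\eps\ge0$, and let $a_i=(\theta\hat x_i)^+$ be the schedule of Lemma~\ref{lem:pad} with grid $\eta_i$. The padding from the first group of markers is at most $4L\Delta$, and it vanishes on low types. By~\eqref{eq:high} and Lemma~\ref{lem:load}, its load is at most $20L\Delta$. The remaining padding is at most $12L\Delta$ for bidder $1$, and at most $4\Delta$ for each other bidder. So the load of $\av$ is at most
\[
\theta+32L\Delta+4\eps=1-4\eps .
\]
Moreover, $a_1\le1/4+12L\Delta\le1/2$ on $A$.

Let $\xx$ have interim rule $\av$ and total allocation at most $1-4\eps$. Replace $\xx$ by its conditional expectation given $(a_1(v_1),\dots,a_n(v_n))$. By independence, this preserves the interim rule, and now $\xx$ depends on the reports only through these $n$ numbers. Since $a_1$ increases strictly at each marker, membership of $v_1$ in $A$ is determined by $a_1(v_1)$. Hence all the rules constructed below also depend only on these $n$ numbers.

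\emph{Step 3: Move spare supply to the event $v_1\in A$.} If $A$ is empty, let $\xx'=\xx$. Otherwise, let $\omega=4\eps/\rho\le1$, and write $I=\one\{v_1\in A\}$. For $i>1$, let $\bar x_i(\vv_{-1})=\E[x_i(\vv)\mid\vv_{-1},\,v_1\in A]$. Define
\begin{align*}
x_1'(\vv)&=(1-\omega I)\,x_1(\vv)+\omega I\,a_1(v_1),\\
x_i'(\vv)&=(1-\omega I)\,x_i(\vv)+4\eps\,\bar x_i(\vv_{-1})\qquad(i>1).
\end{align*}
Because $\omega\rho=4\eps$, the interim rule is still $\av$. When $v_1\notin A$, the total allocation is at most $(1-4\eps)+4\eps=1$. When $v_1\in A$, it is at most
\begin{equation}\label{eq:bank}
(1-\omega)(1-4\eps)+\frac\omega2+4\eps=1-\omega\Big(\frac12-4\eps\Big)\le1-\frac\eps\rho .
\end{equation}

\emph{Step 4: Round.} Round every $x_i'(\vv)$ down to a multiple of $\Delta$. This lowers bidder $i$'s interim allocation by some $e_i(v_i)\in[0,\Delta)$. When $v_1\in A$, give each bidder $i>1$ another $\lfloor e_i(v_i)/\eta_i\rfloor\le1/\rho$ units. These amount to at most $n\Delta/\rho=\eps/\rho$, so the rule is feasible by~\eqref{eq:bank}.

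Each extra unit raises an interim allocation by $\eta_i$. (If $A$ is empty, then $\eta_i=\Delta$ and no correction is needed.) So the final interim allocations $b_i$ satisfy
\[
a_i-\eta_i<b_i\le a_i\qquad\text{for every } i .
\]
Types with the same value of $a_i$ have the same value of $b_i$, and distinct values of $a_i$ differ by at least $\eta_i$. Hence each $b_i$ is a schedule, and we have a Bayesian $K$-unit auction.

\emph{Step 5: Compare revenues.} By Lemma~\ref{lem:pad}, a covered type pays at least $\theta$ times her original payment. By the same lemma and subadditivity, an uncovered type falls short of that amount by at most $(2\Delta)^\gamma$. The types in $[0,\eps^d]$ originally contributed at most $\eps S$. Since $n\Delta^\gamma\le S$,
\[
B-B_K\le(1-\theta)S+\eps S+n\tau(2\Delta)^\gamma\le(32L+17n)\,\Delta S. \qedhere
\]
\end{proof}

\section{General Convex Perceived Payments}\label{sec:convex}

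We return to the robust problem, and now let $c$ be arbitrary. Polynomially small values can then carry a large share of the revenue, so Lemma~\ref{lem:cover} no longer applies. The square-root rate of~\cite{GOS16} holds for this entire class, and is tight for it.

\begin{theorem}\label{thm:convex}
Let $K\ge n\ge1$. Over all convex, strictly increasing $c$ with $c(0)=0$, and all instances with $n$ bidders and values in $[0,1]$,
\[
\frac18\sqrt{\frac nK}\ \le\ \sup\frac{R-R_K}{n\,c^{-1}(1/n)}\ \le\ 2\sqrt{\frac nK}.
\]
The lower bound holds for identically distributed bidders and piecewise linear $c$, both of which depend on $n$ and $K$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $u=\sqrt\eps\,S/n$ and $\theta=1-\sqrt\eps$. Take an optimal robust auction, and fix $i$ and $\vv_{-i}$. Let $a$ be bidder $i$'s schedule, and let $p=\varphi(Q[a])$. Let $t_1<t_2<\cdots$ be the types at which $\lfloor p/u\rfloor$ has a positive increment. Define a schedule $a'$ whose only increments are
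\[
\Delta\big\lceil\theta\,(a(t_j)-a(t_{j-1}))/\Delta\big\rceil\quad\text{at } t_j,
\]
where $a(t_0)$ means $0$. At most $p(v)/u$ of the $t_j$ are at or below $v$, so $a'(v)\le\theta a(v)+\Delta p(v)/u$. The original payments sum to at most $S$ at every profile. Hence the new allocations sum to at most $\theta+\Delta S/u=1$.

If $t_j$ is the last of these types at or below $v$, then $Q[a'](v)\ge\theta Q[a](t_j)$ by~\eqref{eq:Q}, and $p(t_j)\ge p(v)-u$. If there is no such type, then $p(v)<u$. In both cases the new payment is at least $\theta(p(v)-u)$. Therefore,
\[
R_K\ge\theta(R-nu)\ge R-2\sqrt\eps\,S .
\]

\emph{Lower bound.} Let $\ell=\lceil\eps^{-1/2}\rceil$, and let $\zeta\to0$ with $n$ and $K$ fixed. Each bidder has type $1$ with probability $1/2$, and each of the types $z_k=\zeta^{2(\ell+1-k)}$, for $k=1,\dots,\ell$, with probability $1/(2\ell)$. Let $c$ be the inverse of the concave function
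\[
\varphi(w)=nw+\frac1\ell\sum_{k=1}^{\ell}\min\Big\{1,\frac{w}{\zeta z_k}\Big\}.
\]
For small $\zeta$, we have $S=2n$ and $z_\ell\le1/2$. Also $\varphi(\zeta z_k)\ge k/\ell$ and $\varphi(z_k)\le k/\ell+o(1)$. Let $N$ be the number of bidders of type $1$, and put
\[
V=\frac n2+n\Pr[N\ge1]+n\sum_{k=1}^\ell\frac1{2\ell}\cdot\frac k\ell .
\]
Under the staircase rule of Section~\ref{sec:robust} with step $\zeta$, type $z_k$ pays at least $k/\ell$, and type $1$ pays at least $1+n(1-n\ell\zeta)/N$. Thus $R\ge V-o(1)$.

Now take a robust $K$-unit auction, and fix $i$ and $\vv_{-i}$. Let $J$ be the set of indices $k$ at which bidder $i$'s increment is positive, and hence at least $\Delta$. If $k\in J$, type $z_k$ pays at most $k/\ell+o(1)$. If $k\notin J$, her perceived payment is at most $z_{k-1}$ (zero if $k=1$), so she pays at most $(k-1)/\ell+o(1)$. Type $1$ has perceived payment at most $x_i-|J|\Delta/2$, so she pays at most $1+nx_i-|J|\eps/2$.

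The shares of the bidders of type $1$ sum to at most $\one\{N\ge1\}$. So revenue is at most $V+o(1)$ minus, for each bidder, the expectation of
\[
\frac{\ell-|J|}{2\ell^2}+\frac{|J|\,\eps}{4}\ \ge\ \min\Big\{\frac1{2\ell},\frac{\ell\eps}4\Big\}\ \ge\ \frac{\sqrt\eps}4 .
\]
It follows that $R-R_K\ge n\sqrt\eps/4-o(1)=S\sqrt\eps/8-o(1)$.
\end{proof}

\section{Conclusion and Future Work}

We determined how far the discretization bounds of~\cite{GOS16} can be improved in the worst case. For a fixed power and values in $[0,1]$, the square-root rate can be replaced by a nearly linear one. The logarithm that remains is necessary, and it is incurred for every bidder in the robust problem but only once in the Bayesian problem. Over all convex functions, the robust square-root rate cannot be improved. If loss is measured as a ratio, then under power payments a constant guarantee for deterministic robust auctions requires a number of units proportional to the number of bidders plus the number of types, and that many units suffice.

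Our examples with many types are not regular, and we do not know the worst-case rates for regular distributions. We have also left open the Bayesian rate for arbitrary convex functions, and the leading constants in Theorems~\ref{thm:robust} and~\ref{thm:bayes}.

\end{document}
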